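\documentclass[a4paper]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand\RE{\mathbb{R}}
\newcommand\ZE{\mathbb{Z}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cM{\mathcal{M}}
\newcommand\cP{\mathcal{P}}
\newcommand\cS{\mathcal{S}}
\newcommand\word{\mathsf{w}}
\DeclareMathOperator{\lcp}{LCP}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bdr}{bdr}
\numberwithin{equation}{section}

\begin{document}
\title[Classification of LCPs: Undecidability]{Classification of Linear Complementarity Problems: Undecidability and Application to Bistable Systems}
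\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bifurcations, linear complementarity problems, structural stability, undecidability.}

\begin{abstract}
Miranda-Villatoro, Casta\~nos and Franci proposed to base a nonsmooth bifurcation theory on an equivalence relation between linear complementarity problems (LCPs), and they listed its classes in dimension two. We prove that no algorithm extends this classification to all dimensions: when the dimension is part of the input, LCP-equivalence of two integer matrices is undecidable, even if both are non-degenerate and LCP-stable. The proof places a five-dimensional link in one intersection of faces of the complementary cones while controlling all the other intersections. We then find an exact threshold for the classical topological equivalence of bifurcation diagrams. An LCP with at most two solutions for every right-hand side is topologically the identity or a fold. Once three solutions are allowed, topological equivalence is undecidable (again in unbounded dimension), both for LCP-stable matrices and for those of bistable complementarity systems with one state variable.
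\end{abstract}
\maketitle

\section{Introduction}

A linear complementarity problem (LCP) combines linear equations with the requirement that, in each of several pairs of non-negative variables, one variable vanish. Ideal diodes, unilateral contacts and rectified linear units obey such laws. Closing a linear control system with one of them gives a linear complementarity system (LCS)~\cite{heemels}, whose equilibria are again described by an LCP.

Miranda-Villatoro, Casta\~nos and Franci~\cite{mcf,cmf} set out to build a bifurcation theory for these systems on the model of smooth singularity theory. They call two matrices LCP-equivalent when a homeomorphism matches the Boolean algebras generated by their complementary cones. They call a matrix LCP-stable when small perturbations do not change its class. Their aim is a theory that goes beyond low-dimensional examples, and they carry out the classification in dimension two, where they find five stable classes. The basic question for such a theory is how to tell whether two given models belong to the same class. There is reason for optimism, because the data are piecewise linear and, by Hardt's triviality theorem~\cite{bcr}, each dimension has only finitely many classes.

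Our first contribution is a negative answer. No algorithm decides LCP-equivalence in arbitrary dimension, even for LCP-stable matrices (Theorem~\ref{thm:main}). In particular, no computable collection of data, such as signs of minors, degrees or intersection patterns of cones, classifies the stable problems.

One might try to recover a classification by forgetting the cones and keeping only the topology of the bifurcation diagram. Our second contribution determines how far this goes. Problems with exactly one solution for every right-hand side are homeomorphisms~\cite{stw}. We show that allowing up to two solutions adds one type, the fold (Theorem~\ref{thm:fold}). With three solutions, the cone over any finite polyhedron appears in the bifurcation diagram of an LCS with one state variable, and topological equivalence is undecidable (Theorem~\ref{thm:bistable} and Corollary~\ref{cor:bistable}). Thus the difficulty begins with bistability, the behavior designed in~\cite{mcf}.

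To our knowledge these decision problems have not been treated before. Solution counts for particular sign patterns of principal minors go back to Kojima and Saigal~\cite{ks} and to Howe and Stone~\cite{howe}, and global folds are familiar from semilinear elliptic equations~\cite{bp}. The undecidability of homeomorphism problems is due to Markov and Novikov, see~\cite{fhk,vkf}. We use Novikov's theorem, and we use a torsion-free group with unsolvable word problem much as in~\cite{nw}. These results do not transfer to LCPs through the representation of piecewise linear equations by Eaves and Lemke~\cite{eaves}. That representation describes one slice of the space of right-hand sides, whereas an equivalence must match the whole space. Controlling everything outside the slice is the main work here.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:equiv} recalls the equivalence relations and gives the transversality tools. Section~\ref{sec:main} contains the main theorem and its construction. Sections~\ref{sec:fold} and~\ref{sec:bistable} treat problems with two and three solutions. The proofs are in the Appendix.

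\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors, $\mathbf 1$ for a vector of ones, and $[x]^+$ for the componentwise positive part. For $x\in\RE^n$ we set
\[
 \hat x=([x]^+,[-x]^+)\in\RE^{2n},\qquad Z(x)=\{i\mid x_i=0\}.
\]
The coordinates of $\RE^{2n}$ carry the \emph{labels} $g=(i,\pm)$, and $x$ \emph{uses} $g$ if $\hat x_g>0$. The free product of the fundamental groups of the components of a space $X$ is denoted $\Pi(X)$. The abbreviation PL means piecewise linear, and we refer to~\cite{rs} for standard PL topology. Algorithms work with rational data. We use freely that first-order statements about real numbers are decidable~\cite{bcr}.

\section{Equivalence and stability of LCPs}\label{sec:equiv}

\subsection{Background on LCPs}

The problem $\lcp(M,q)$ asks for $z\geq0$ such that $w=Mz+q\geq0$ and $w^\top z=0$. In the variable $x=w-z$ it reads $f_M(x)=q$, where
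\[
 f_M(x)=[x]^+-M[-x]^+ .
\]
The images of the orthants under $f_M$ are the \emph{complementary cones}~\cite{cottle}.

It is convenient to let all $2n$ generators vary. A \emph{configuration} of order $n$ is a matrix $W\in\RE^{n\times2n}$, with columns $W_g$, and $f_W(x)=W\hat x$. A matrix $M$ is identified with $[I,-M]$. The \emph{faces} of $W$ are the sets
\[
 F_W(\sigma)=\{f_W(x)\mid \sgn x=\sigma\},\qquad \sigma\in\{-,0,+\}^n .
\]
We call $W$ \emph{non-degenerate} if $f_W$ is injective on each orthant. In that case $f_W$ is proper with finite fibers, and a linear change of $q$ brings $W$ to the form $[I,-M]$. A solution $x$ is \emph{degenerate} if $Z(x)\neq\emptyset$.

Let $W$ be non-degenerate. The \emph{normal map} $\nu_x:\RE^n\to\RE^{Z(x)}$ is the linear map that kills the columns used by $x$ and sends $W_{(i,+)}$ to $e_i$ for $i\in Z(x)$. The \emph{normal matrix} $N_x$ has the columns $-\nu_x(W_{(i,-)})$, $i\in Z(x)$. Both depend only on $W$ and $\sgn x$. For $q'$ near $q$, the solutions of $f_W(x')=q'$ correspond bijectively to the pairs $(x,y)$ with
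\begin{equation}\label{eq:local}
 f_W(x)=q,\qquad f_{N_x}(y)=\nu_x(q').
\end{equation}
Here $x'$ equals $y$ on $Z(x)$ and has the signs of $x$ elsewhere. This is the usual Schur complement reduction~\cite{robinson}. With the same sign vectors $\sgn x$, it is valid on a fixed neighborhood of $q$ for all configurations near $W$.

\subsection{Three equivalence relations}

The \emph{pattern} of a point $q$ is the set of orthants whose images contain $q$. An \emph{atom} is a maximal set of points with the same pattern. These are the atoms of the Boolean algebra generated by the complementary cones.

\begin{defn}\label{def:equiv}
Two matrices $M,N\in\RE^{n\times n}$ are
\begin{enumerate}[i)]
\item \emph{LCP-equivalent}~\cite[Def.~5.4]{mcf} if a homeomorphism of $\RE^n$ carries the atoms of $N$ onto those of $M$;
\item \emph{topologically equivalent} if $f_M=\varphi\circ f_N\circ\psi$ for some homeomorphisms $\varphi,\psi$ of $\RE^n$;
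\item \emph{strictly equivalent} if ii) holds with $\sgn\psi(x)=\sgn x$ for all $x$.
\end{enumerate}
A matrix is \emph{LCP-stable} if it is LCP-equivalent to all nearby matrices.
\end{defn}

Strict equivalence implies the other two. For non-degenerate matrices it holds as soon as a homeomorphism $\varphi$ maps $F_N(\sigma)$ onto $F_M(\sigma)$ for every $\sigma$, since $\psi$ can then be defined orthant by orthant. Multiplying a matrix by a positive number does not change its strict class, so rational matrices can be replaced by integer ones.

\subsection{Transversality}

We will verify stability directly, by an analogue of the multi-transversality condition for smooth maps~\cite{gg}. The stability criterion of~\cite{mcf} is not used.

\begin{defn}
A non-degenerate configuration $W$ is \emph{transversal at} $q$ if the maps $\nu_x$, $x\in f_W^{-1}(q)$, together form a surjective linear map. It is \emph{transversal} if this holds at every $q$.
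\end{defn}

We also need curved versions of~\eqref{eq:local}.

\begin{defn}
A \emph{sheet} on a manifold is a pair $(\nu_j,N_j)$, where $\nu_j$ is a smooth map to some $\RE^k$ and $N_j$ is a transversal matrix of order $k\geq0$. Its \emph{faces} are the sets $\nu_j^{-1}(F_{N_j}(\sigma))$. It is \emph{present} at a point $e$ if $f_{N_j}(y)=\nu_j(e)$ has a solution $y$. A finite system of sheets is \emph{transversal at} $e$ if the maps $\nu_y\circ\nu_j$, for all $j$ and all such $y$, together form a submersion at $e$.
\end{defn}

In particular, a system is transversal wherever the maps $\nu_j$ of the sheets that are present form a submersion.

\begin{lem}\label{lem:isotopy}
\begin{enumerate}[i)]
\item If a configuration is transversal on an open subset of the unit sphere, then on any compact part of that subset so are all nearby configurations. The same holds for $C^1$-small perturbations of a system of sheets.
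\item Let finitely many subsets of a manifold move with a parameter $t$. Suppose that locally in $(e,t)$ they are the faces of a transversal system of sheets depending smoothly on $t$. Then some locally Lipschitz, time-dependent vector field is tangent to the moving sets. Such fields can be patched by partitions of unity, and their flows carry the sets along.
\item Transversal matrices form an open dense set, and two of them that are joined by a smooth path of transversal configurations are strictly equivalent. In particular, transversal matrices are LCP-stable.
\end{enumerate}
\end{lem}

The next lemma describes the failures of transversality that survive when some solutions are prescribed.

\begin{lem}\label{lem:generic}
Fix $q_0$ and finitely many $x^j\in\RE^n$. Let $L$ be the span of the $\hat x^j$, and let $\cM$ be the affine space of configurations with $f_W(x^j)=q_0$ for all $j$. Every $W$ in an open dense subset of $\cM$ has the following properties.
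\begin{enumerate}[i)]
\item If $Wu=0$ and $u_{(i,+)}u_{(i,-)}=0$ for all $i$, then $u\in L$.
\item Let $x_1,\dots,x_r\in\RE^n$ have the same image under $f_W$, and let the covector $\omega_a$ kill the columns used by $x_a$. If $\sum_a\omega_a=0$ and $\omega_2,\dots,\omega_r$ are linearly independent, then $\hat x_a-\hat x_1\in L$ for all $a$.
\end{enumerate}
\end{lem}

\section{Undecidability of LCP-equivalence}\label{sec:main}

Fix a torsion-free, finitely presented group $\Gamma$ with unsolvable word problem. Such groups exist~\cite{cm}.

\begin{thm}\label{thm:main}
There is an algorithm that turns a word $\word$ in the generators of $\Gamma$ into two non-degenerate, LCP-stable integer matrices of the same order, such that
\begin{enumerate}[i)]
\item if $\word=1$ in $\Gamma$, the matrices are strictly equivalent;
\item if $\word\neq1$ in $\Gamma$, the matrices are not LCP-equivalent.
\end{enumerate}
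Hence LCP-equivalence of LCP-stable integer matrices of arbitrary order is undecidable.
\end{thm}

The conclusion applies to every relation lying between strict equivalence and LCP-equivalence. This includes the existence of a homeomorphism taking complementary cones to complementary cones, and also the earlier definition in~\cite{cmf}.

\subsection{A link problem}

We start from the question whether two polyhedra can be pulled apart.

\begin{lem}\label{lem:link}
From $\word$ one can compute $5$-simplices $Q_1,\dots,Q_s\subset\RE^5$, divided into two groups with unions $\cA$ and $\cB$, and a vector $\tau$, such that $\cA$ is disjoint from $\cB$ and from $\cB+\tau$, and
\begin{enumerate}[i)]
\item if $\word=1$, there is a smooth, compactly supported isotopy $h_t$ of $\RE^5$, fixed near $\cA$, such that $h_0$ is the identity and $h_1(v)=v+\tau$ near $\cB$;
\item if $\word\neq1$, the complements of $\cA\cup\cB$ and of $\cA\cup(\cB+\tau)$ are connected and have non-isomorphic fundamental groups.
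\end{enumerate}
These properties persist under all perturbations of the simplices within a computable tolerance.
\end{lem}

\subsection{A local model}

Write $Q_j=\{v\mid \ell_j(v)+c_j\geq0\}$ with $\ell_j:\RE^5\to\RE^6$ linear, and put $K=6s$.

A \emph{negative $N$-matrix} is one whose entries and principal minors are all negative. This is an open condition, and $I-2\cdot\mathbf1\mathbf1^\top$ satisfies it in every order. For such a matrix, $\lcp(N,q)$ has no solution if $q\notin\RE^k_+$, only the solution $z=0$ if $q\in\bdr\RE^k_+$, and exactly two solutions if $q>0$~\cite{ks}. At most one solution is degenerate, so $N$ is transversal.

Let $E=\RE^5\times(\RE^d)^4$, with points $e=(v,y_1,\dots,y_4)$. Our model has sheets indexed by $\cJ=[s]\cup\{P_1,\dots,P_4\}$. Their matrices are negative $N$-matrices, and their maps are
\begin{equation}\label{eq:model}
 \nu_{P_p}=y_p,\qquad \nu_j=\ell_j(v)+c_j-\sum_{p=1}^4G_{jp}\,y_p\quad(j\in[s]).
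\end{equation}
For each $p$, the $K\times d$ matrix $G_p$ formed by the blocks $G_{jp}$ has positive entries and rank $K$. We call the sheets $P_p$ \emph{pins} and the others \emph{simplex sheets}.

The link is visible in the slice $y=0$, which is an intersection of faces of the pins. Where all pins are present we have $y\geq0$, so leaving the slice only shrinks the simplices, and $\cA$ never meets $\cB$. Where a pin is absent, its coordinates move all the simplex sheets independently, so their relative position is immaterial.

\subsection{Realization by an LCP}

An LCP has exponentially many cones on only $2n$ generators, so a coincidence imposed at one point may force coincidences elsewhere. The key step is to realize the model with $c=0$ and no other failure of transversality.

\begin{prop}\label{prop:realize}
Given rational simplices $Q_1,\dots,Q_s$, one can compute an integer $d>K$ not divisible by $3$, a non-degenerate rational configuration $W$ of order $n=4d+6$, and $q_0\neq0$ such that
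\begin{enumerate}[i)]
\item $W$ is transversal outside the ray through $q_0$;
\item the degenerate solutions of $f_W(x)=q_0$ are indexed as $x^j$, $j\in\cJ$, the $\hat x^j$ are linearly independent, and the normal matrices are negative $N$-matrices;
\item in suitable linear coordinates on $\RE^n/\RE q_0$, their normal maps have the form~\eqref{eq:model} with $c=0$, and with the $\ell_j$ within any prescribed tolerance of the given ones.
\end{enumerate}
\end{prop}

The matrices of Theorem~\ref{thm:main} are two small perturbations of $W$. One opens the point $q_0$ into $\cA\cup\cB$, and the other opens it into $\cA\cup(\cB+\tau)$.

\section{Classification of LCPs with at most two solutions}\label{sec:fold}

We now turn to topological equivalence. Recall that $f_M$ is a homeomorphism if, and only if, $M$ is a $P$-matrix, that is, all its principal minors are positive~\cite{stw,cottle}. The next case also has a single normal form.

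\begin{thm}\label{thm:fold}
Let $M\in\RE^{n\times n}$. The problem $\lcp(M,q)$ has at most two solutions for every $q$ if, and only if, either $M$ is a $P$-matrix or $f_M$ is topologically equivalent to the fold
\[
 x\mapsto(|x_1|,x_2,\dots,x_n).
\]
\end{thm}

Thus the signs of the principal minors decide topological equivalence for these problems. The proof shows that the orthants of positive index form a lopsided set in the sense of Lawrence~\cite{lawrence}, using the description of such sets by Euler characteristics (see~\cite{bcdk}). We prove the facts about them that we need.

\section{Application to bistable systems}\label{sec:bistable}

Consider an LCS with a scalar state,
\begin{equation}\label{eq:lcs}
 \dot\xi=A\xi+Bz,\qquad 0\leq w=C\xi+Dz+q\perp z\geq0,
\end{equation}
where $A\neq0$ and $D$ is a $P$-matrix. Its equilibria correspond to the solutions of $\lcp(M,q)$ with $M=D-CA^{-1}B$~\cite[Thm.~4.10]{mcf}.

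Let $\Sigma$ be a flag complex with vertex set $[m]$, other than a simplex. Flag means that the minimal non-faces are pairs, which can always be arranged by barycentric subdivision. Put
\[
 \cone\Sigma=\{u\in\RE^m_+\mid \supp u\in\Sigma\}\subset\bdr\RE^m_+ ,
\]
and write $i\prec j$ if $i<j$ and $\{i,j\}\notin\Sigma$. For $\alpha\subseteq[m]$ define
\[
 \kappa(\alpha)=\sum_{j\in\alpha}k_j,\qquad k_j=1+m\sum_{i\in\alpha,\ i\prec j}k_i .
\]
The integer $\kappa(\alpha)$ increases strictly with $\alpha$. It is less than $m$ for $\alpha\in\Sigma$ and at least $m+2$ otherwise. Choose $a>0$ and $b$ so that $a\kappa-b$ equals $-2$ at $\kappa=m$ and $2$ at $\kappa=\kappa([m])-\frac12$. With $x=w-z\in\RE^{m+2}$, consider
\begin{equation}\label{eq:network}
\begin{aligned}
 \dot\xi&=-3\xi-z_{m+1}+z_{m+2}, &
 x_j&=q_j-\xi-m\sum_{i\prec j}z_i\quad(j\in[m]),\\
 x_{m+1}&=q_{m+1}+\eta+\xi, &
 x_{m+2}&=q_{m+2}+\eta-\xi,
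\end{aligned}
\end{equation}
where $\eta=a\sum_{j\leq m}z_j-b\xi$. This has the form~\eqref{eq:lcs} with $D$ unit lower triangular. Let $M_\Sigma=D+CB/3$ be the associated matrix.

\begin{thm}\label{thm:bistable}
The system~\eqref{eq:network} has one, two or three equilibria for every $q$. Moreover:
\begin{enumerate}[i)]
\item The set of $q$ with three equilibria has two components, and their closures meet in a set homeomorphic to $\cone\Sigma$.
\item If $\Sigma'$ is another such complex on $[m]$ and a homeomorphism of $\bdr\RE^m_+$ maps $\cone\Sigma$ onto $\cone\Sigma'$, then $M_\Sigma$ and $M_{\Sigma'}$ are topologically equivalent.
\item All matrices in a computable neighborhood of $M_\Sigma$ are topologically equivalent to $M_\Sigma$.
\end{enumerate}
\end{thm}

For example, if $\Sigma$ triangulates a torus, the two regions of bistability touch along a cone over a torus, and no small change of the matrix removes this contact. Taking $\Sigma$ to be a homology sphere gives the following.

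\begin{cor}\label{cor:bistable}
Topological equivalence is undecidable for the matrices $M_\Sigma$. It is also undecidable for LCP-stable integer matrices, of arbitrary order, whose LCPs have at most three solutions for every $q$.
\end{cor}

\section{Conclusions}

The classification of LCPs is finite in each dimension, but no algorithm performs it in all dimensions, and restricting to stable problems does not help. For topological equivalence, the change from two classes to an undecidable problem occurs between two and three solutions. An effective bifurcation theory for LCSs must therefore bound the dimension, restrict the matrices, or use incomplete invariants. We have not bounded the number of solutions in Theorem~\ref{thm:main}, and we do not know whether LCP-equivalence is decidable under a fixed bound of this kind.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:isotopy}]
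i) Suppose that $W$ is transversal near $q\neq0$. By~\eqref{eq:local} and homogeneity, each normal matrix $N_x$ at $q$ is transversal, and its order is less than $n$. By induction on $n$, it stays transversal under perturbation. The maps $\nu_x$ also stay jointly surjective. Hence all configurations near $W$ are transversal on a fixed neighborhood of $q$, and compactness completes the induction. The same argument applies to a system of sheets. Near a point of transversality its faces are those of the refined sheets $(\nu_y\circ\nu_j,N_y)$, whose maps form a submersion.

ii) A field $X$ is tangent if $(X,1)$ is tangent to each submanifold swept out by a face in $(e,t)$-space. This condition is preserved by convex combinations. By uniqueness of trajectories, a trajectory that meets such a submanifold stays in it for a short time in both directions. The frontier of a face consists of faces of lower dimension, so induction on the dimension shows that the trajectory never leaves it.

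We construct the fields by induction on the order. Assume that every smooth path of transversal matrices of order $k<n$ has a Lipschitz tangent field on $\RE^k$, and consider a system whose sheets have orders below $n$. After local refinement, its maps $\nu_j$ form a submersion. If $X_j$ is the field for $N_j(t)$, solve
\[
 (D_e\nu_j)X+\partial_t\nu_j=X_j(\nu_j,t)\quad\text{for all }j
\]
using a smooth right inverse, and patch the local solutions. For a path of transversal configurations of order $n$, this gives a field on the unit sphere. Its positively homogeneous extension is Lipschitz on $\RE^n$, which completes the induction.

iii) Openness follows from i), and strict equivalence from ii). Where transversality fails, a shortest dependency among the row spaces of the $\nu_x$ gives distinct solutions and covectors as in Lemma~\ref{lem:generic}\,ii). That lemma, with no prescribed solutions, gives density.
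\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The set of $W\in\cM$ violating ii) is semialgebraic. Suppose that it has interior. By semialgebraic selection and generic smoothness~\cite{bcr}, on some open subset we can choose the violating $x_a,\omega_a$ as $C^1$ functions of $W$, with $r$ and the sign vectors constant. Differentiate $W\hat x_a=q$ in a direction $\delta W$ tangent to $\cM$, apply $\omega_a$, and sum over $a$. Since $\omega_aW\delta\hat x_a=0$ and $\sum\omega_a=0$, we obtain
\[
 \sum_{a\geq2}\omega_a\,\delta W(\hat x_a-\hat x_1)=0 .
\]
Here $\delta W$ is any linear map vanishing on $L$. The independence of $\omega_2,\dots,\omega_r$ gives $\hat x_a-\hat x_1\in L$, a contradiction.

For i), select in the same way $u$ with constant support. Some $\omega\neq0$ kills the columns in that support, as they are dependent and at most $n$ in number. Differentiating $Wu=0$ gives $\omega\,\delta W u=0$, so $u\in L$.
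\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Embed a presentation $2$-complex of $\Gamma$ in a cube in $\RE^5$, meeting the boundary in one point. Remove from the cube a regular neighborhood of the union of this complex and the boundary, and let $\cA_0$ be the closure of the rest. Then $\RE^5\setminus\cA_0$ is connected, with fundamental group $\Gamma$. Represent $\word$ by a simple closed polygon in the open cube minus $\cA_0$, with a regular neighborhood $T\cong S^1\times B^4$ there.

Let $H=\ZE\times A_5$ and $u=(1,u_0)$, where $u_0$ is a non-identity element of the alternating group $A_5$. Then $u$ has infinite order and normally generates $H$. Since the projection $H\to\ZE$ sends $u$ to $1$, general position lets us embed a presentation complex of $H$ in $T$ so that it meets $\bdr T$ in a longitude representing $u$. Obtain $\cB_0$ from $T$ as $\cA_0$ was obtained from the cube. Let $\tau$ move the cube off itself. All these constructions are effective.

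By van Kampen's theorem, the complements of $\cA_0\cup\cB_0$ and of $\cA_0\cup(\cB_0+\tau)$, which are connected, have the fundamental groups
\[
 (\Gamma*H)/\langle\!\langle \word u^{-1}\rangle\!\rangle
 \qquad\text{and}\qquad
 (\Gamma*H)/\langle\!\langle u\rangle\!\rangle=\Gamma .
\]
If $\word\neq1$, it has infinite order. The first group is then an amalgam over $\ZE$ and contains $A_5$, so it is not isomorphic to $\Gamma$.

Triangulate $\cA_0\cup\cB_0$ by $5$-simplices $S_j$. Let $\gamma_j$ be the convex function for which $\{\gamma_j\leq\rho\}$ is $S_j$ dilated by $1+\rho$ about its barycenter. Choose $\rho>0$ so small that sets $\{\gamma_j\leq3\rho\}$ have a common point only when the corresponding $S_j$ do. Require also that those from $\cB_0$ lie in $T$ and that those from $\cA_0$ lie in the open cube minus $T$. We show that any simplices with
\[
 \{\gamma_j\leq\rho\}\subseteq Q_j\subseteq\{\gamma_j\leq2\rho\}
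\]
will do. A partition of unity gives a smooth map $\pi$ with $\pi(v)\in S_j$ whenever $\gamma_j(v)\leq3\rho$. By convexity, the flow of $v-\pi(v)$ increases each such $\gamma_j$ at a rate at least $\gamma_j$, and it never enters a $Q_j$. It therefore deforms the complements of $\bigcup S_j$ and of $\bigcup Q_j$ onto the same set $\{\min_j\gamma_j\geq3\rho\}$. The same holds after translating $\cB$ or omitting it. This proves ii).

If $\word=1$, the polygon is null-homotopic in the open cube minus $\cA$, and by general position it bounds an embedded disk there. By uniqueness of regular neighborhoods, $T$ lies in an open PL ball in that set. Such a ball is diffeomorphic to $\RE^5$~\cite{stallings}, so $\cB$ lies in the interior of a smooth closed ball there. The inclusion of this ball and its translate by $\tau$ are orientation-preserving embeddings in the connected manifold $\RE^5\setminus\cA$. By the disk theorem~\cite[Ch.~8]{hirsch}, they are related by a compactly supported ambient isotopy. This proves i).
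\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\emph{Step 1: sign vectors.}
The $n$ indices are six \emph{common} indices and the pairs $(p,r)$ with $p\in\ZE/4$ and $r\in[d]$. Every simplex sheet has sign $0$ exactly at the common indices. The pin $P_p$ has sign $0$ exactly on the block $\{p\}\times[d]$. For $d$ large and not divisible by $3$, choose the other signs as follows.
\begin{itemize}
\item[(S1)] At every index, some pin is positive and some pin is negative.
\item[(S2)] There are disjoint sets $R_j\subset[d]$, $j\in\cJ$, of size $K+1$. At $(p,r)$ with $r\in R_j$, the positive sheets are exactly $j$ and $P_{p-1}$ if $j\in[s]$, and $j$ alone if $j$ is a pin other than $P_p$.
\item[(S3)] Each ordered triple $(i,j,k)$ of distinct sheets has its own \emph{test index} $(p,r)$, with $r$ outside all the sets in (S2), where $i$ is positive, $j$ is negative and $k$ is not negative.
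\end{itemize}
To reconcile (S3) with (S1), use the block of $k$ if $k$ is a pin, and otherwise the block of a pin different from $i$ and $j$.

\emph{Step 2: columns in $E$.}
In~\eqref{eq:model} take $c=0$ and $G_1=\dots=G_4=G$, where $G$ is positive and any $K$ of its columns are independent. Put $T_j=\ker\nu_j$, and let $e_{p,r}$ be the $r$th unit vector of the factor $y_p$. Call $a_g\in E$ \emph{admissible} for the label $g=(i,\pm)$ if
\begin{itemize}
\item $\nu_j(a_g)=0$ for each sheet $j$ that uses $g$;
\item for each sheet $j$ with sign $0$ at $i$, the vector $\nu_j(a_g)$ is $e_i$ if $g=(i,+)$ and $2\cdot\mathbf1-e_i$ if $g=(i,-)$.
\end{itemize}
The admissible vectors form an affine space, with direction space $V_g$. It is non-empty: by (S1) some pin $P_p$ uses the opposite label, so $y_p$ is free, and any $K$ of its coordinates can give $(\nu_j)_{j\in[s]}$ any value.

Pick $r_j\in R_j$. For $j\in[s]$, fix the plus column at $(p,r_j)$ to be $e_{p,r_j}-e_{p+1,r_j}$ for each $p$. For a pin $j$, do the same cyclically over the three blocks other than its own. These \emph{cycle columns} of $j$ are admissible and sum to zero. Their spaces $V_g$ sum to $T_j$. Indeed, in block $p$ we have $V_g=T_j\cap\{y_p=0\}$ if $j$ is a pin, and $V_g=T_j\cap\{y_p=y_{p-1}=0\}$ otherwise. In the second case $V_g$ contains all $e_{p+1,r}-e_{p+2,r}$, and these vectors reduce any element of $T_j$ to one with a single non-zero $y$-block.

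We claim that, for generic admissible values of the remaining columns, the columns used by each sheet $j$ span $T_j$. It suffices to find one such choice for each $j$ separately. Let $V\subset E$ consist of the vectors whose $y$-blocks are all supported in $R_j$. At an index $(p,r)$ with $r\notin R_j$, choose the column used by $j$ to be congruent modulo $V$ to its prescribed $y_p$-part. This is impossible only for cycle columns of other sheets. Those occur only when $j=P_{p-1}$, and they add entries from block $p$ to block $p+1$, which keeps the system block triangular. In each block used by $j$, the prescribed parts form a basis of $\RE^d$ containing the $e_r$, $r\in R_j$. Hence these columns span $T_j$ modulo $V$, and it remains to span $T_j\cap V$.

For $j\in[s]$, take $e_{p,r}-e_{p+1,r}$ at all $(p,r)$ with $r\in R_j$. Then add a basis of the $K$-dimensional space $T_j\cap V\cap\{y_2=y_3=y_4=0\}$ to the $K$ columns at $(4,r)$, $r\in R_j\setminus\{r_j\}$. The columns remain admissible and span $T_j\cap V$.

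For a pin $j$, take $e_{p,r}$ at $(p,r)$, for $r\in R_j\setminus\{r_j\}$ in the three other blocks. Modulo these and the cycle columns, $T_j\cap V$ has the six coordinates $v$ and $\sum_py_{p,r_j}$. The six columns used by $j$ at the common indices can be chosen in $V$ with arbitrary values of these coordinates, because $K$ coordinates of a free block remain available to make them admissible. This proves the claim. Fix such a generic rational choice.

\emph{Step 3: weights.}
Let $J=|\cJ|$. Set $\hat x^j_g=1$ on the cycle columns of $j$, and $\hat x^j_g=\delta\mu_{jg}$ on the other labels that $j$ uses. Here the $\mu_{jg}$ are distinct rationals. They lie in $[1,2]$, except that at the test index of $(i,j,k)$ those of $i$ and $j$ exceed $3J^2$. We want
\begin{equation}\label{eq:relations}
 \sum_g\hat x^j_g\,a_g=0\qquad(j\in\cJ).
\end{equation}
The $j$th sum lies in $T_j$. At $\delta=0$ the equations hold, and the linear map from admissible variations of the cycle columns to $\bigoplus_jT_j$ is onto. For a small rational $\delta>0$ we can therefore solve~\eqref{eq:relations} by a small admissible change, which preserves the spanning property. The $\hat x^j$ are then linearly independent, and sheets using the same label have distinct weights on it.

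Choose a covector $\phi$ with $\phi\hat x^j=1$ for all $j$. Let $W^0$ have the columns $(a_g,\phi_g)\in E\times\RE=\RE^n$, and let $q_0=(0,1)$. Then $f_{W^0}(x^j)=q_0$, and the columns used by $x^j$ form a basis of $T_j\times\RE$. The normal map of $x^j$ is $\nu_j$, and its normal matrix is $I-2\cdot\mathbf1\mathbf1^\top$.

Take a rational $W\in\cM$ near $W^0$ as in Lemma~\ref{lem:generic}. Use $v$ and the perturbed normal maps of the pins as coordinates on $\RE^n/\RE q_0$. Then the $x^j$ have the normal data required in ii) and iii), since these are open conditions.

\emph{Step 4: differences of solutions.}
Call $u\in\RE^{2n}$ \emph{sign-reversing} if $u_{(i,+)}u_{(i,-)}\leq0$ for all $i$. Every difference $\hat x-\hat x'$ has this property. We claim:
\begin{equation}\label{eq:roots}
 \text{every sign-reversing $u\in L\cap\ker W$ is a multiple of some $\hat x^i-\hat x^k$.}
\end{equation}
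Let $u=\sum\beta_j\hat x^j\neq0$, so that $\sum\beta_j=0$. The largest and the smallest coefficient both have modulus at least $\max|\beta|/J$. Let $\beta_j$ have the greatest modulus among the other coefficients, and suppose that $\beta_j\neq0$. Of the two extreme coefficients, let $\beta_i$ be the one with the sign of $\beta_j$ and $\beta_k$ the other. At the test index of $(i,j,k)$, the plus component of $u$ has the sign of $\beta_i$ and the minus component has the sign of $\beta_j$. This contradiction proves~\eqref{eq:roots}.

Each $\hat x^i-\hat x^k$ with $i\neq k$ has both components non-zero at some test index. Hence $W$ is non-degenerate by Lemma~\ref{lem:generic}\,i).

\emph{Step 5: there are no other dependencies.}
Let $x_1,\dots,x_r$ be distinct solutions for one $q$, with $r\geq2$ and with covectors $\omega_a$ as in Lemma~\ref{lem:generic}\,ii). We show that they are all of the form $\gamma x^j$ with a common $\gamma>0$.

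By~\eqref{eq:roots} we can write $\hat x_1=u+\gamma\hat x^i$ and $\hat x_2=u+\gamma\hat x^j$ with $\gamma>0$. No three of the $\hat x_a$ are collinear, since the three solutions would then lie in one orthant. Applying~\eqref{eq:roots} to $\hat x_a-\hat x_1$ and $\hat x_a-\hat x_2$ leaves, for $a\geq3$, two possibilities:
\[
 \hat x_a=u+\gamma\hat x^k
 \qquad\text{or}\qquad
 \hat x_a=\hat x_2+\gamma(\hat x^i-\hat x^k)=\hat x_1+\gamma(\hat x^j-\hat x^k),
\]
with $k\neq i,j$. In the second, both components of $\hat x_a$ would be positive at the test index of $(i,j,k)$. So $\hat x_a=u+\gamma\hat x^{j_a}$ for all $a$.

Next, $\omega_a$ kills every column $W_g$ used by $x^{j_a}$. This is given if $x_a$ uses $g$. Otherwise, for $b\neq a$, the number $(\hat x_b)_g=\gamma(\hat x^{j_b}_g-\hat x^{j_a}_g)$ is non-zero, because the weights are distinct. So every $\omega_b$ with $b\neq a$ kills $W_g$, and hence so does $\omega_a$.

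Thus the $\omega_a$ give a dependency among the normal maps of the $x^{j_a}$. Since each $G_p$ has rank $K$, any three pins and all the simplex sheets have jointly surjective normal maps. So all four pins occur among the $j_a$. At any index, two of them have opposite signs by (S1). The corresponding $\hat x_a$ have components $(u_++\rho,u_-)$ and $(u_+,u_-+\rho')$ there, with $\rho,\rho'>0$. Non-negativity and complementarity force $u_+=u_-=0$. Hence $u=0$ and $q=\gamma q_0$, which proves i).

Finally, the rows of the normal maps of the $x^j$ span the annihilator of $q_0$. A further degenerate solution at $q_0$ would give a non-zero covector $\omega_1$ in this annihilator. Writing $-\omega_1$ as a sum of contributions from as few sheets as possible would contradict what we have just shown. This completes ii). Conditions i)--iii) are decidable, so $W$ can be found by search.
\end{proof}

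\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the perturbations.}
Apply Proposition~\ref{prop:realize} to the simplices of Lemma~\ref{lem:link}, and keep the resulting $\ell_j$, $G_p$ and normal matrices. By Sard's theorem the model~\eqref{eq:model} is transversal for almost every $c$, and this condition is semialgebraic. Choose such a rational $c$ for which the $Q_j$ stay within the tolerance. Define $c'_j=c_j$ for the simplices of $\cA$ and $c'_j=c_j-\ell_j(\tau)$ for those of $\cB$.

Since the $\hat x^j$ are independent, we can choose $\Delta(c)\in\RE^{n\times2n}$, linear in $c$, such that $\Delta(c)\hat x^j=0$ for the pins and $\nu_j(\Delta(c)\hat x^j)=-c_j$ for $j\in[s]$. In this formula $\nu_j$ is the normal map of $x^j$. Put
\[
 W(\varepsilon,c)=W+\varepsilon\Delta(c).
\]
Let $U$ be a small ball about $q_0$ in an affine hyperplane transverse to the ray, identified with a cap of the unit sphere. For small $\varepsilon$, Lemma~\ref{lem:isotopy}\,i) gives transversality outside $U$, uniformly for $c$ in bounded sets. On $U$, the faces are those of the perturbed sheets $j\in\cJ$, together with faces that contain $U$.

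The perturbed pin maps still vanish at $q_0$. Use them and $v$, all divided by $\varepsilon$, as coordinates on $U$. For $j\in[s]$, the perturbed normal map kills $q_0+\varepsilon\Delta(c)\hat x^j$, so its value at $q_0$ is $\varepsilon c_j+O(\varepsilon^2)$. After division by $\varepsilon$, the sheets on $U$ are therefore those of~\eqref{eq:model}, up to changes of size $O(\varepsilon)$ in the coefficients and matrices.

\emph{Step 2: transversality.}
Call \emph{overlap} the set where all pins and at least one simplex sheet are present. Outside the overlap, either only pins are present or some pin $P_p$ is absent. The system is transversal in both cases, in the second because $G_p$ has rank $K$. Moreover, the cone
\[
 \Big\{e\ \Big|\ y\geq0,\ \ell_j(v)\geq\sum_pG_{jp}y_p\Big\}
\]
is $\{0\}$, because $Q_j$ is bounded and the $G_p$ are positive. So for small $\varepsilon$ the overlap lies in a fixed ball of the rescaled coordinates.

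At $\varepsilon=0$, a simplex sheet that is present at a point of the overlap has $v$ in its simplex. The simplex sheets present there thus come from only one of the two groups. It follows that the model for $c'$ is transversal, like that for $c$. By Lemma~\ref{lem:isotopy}\,i) there is $\varepsilon_0>0$ such that $W(\varepsilon,c)$ and $W(\varepsilon,c')$ are transversal for all $\varepsilon\in(0,\varepsilon_0]$. This is a first-order condition, so a rational $\varepsilon_0$ can be computed.

The algorithm outputs $W(\varepsilon_0,c)$ and $W(\varepsilon_0,c')$, brought to the form $[I,-M]$ with $M$ scaled to be integral. They are LCP-stable by Lemma~\ref{lem:isotopy}\,iii). By the same lemma, in proving i) and ii) we may replace $\varepsilon_0$ by an arbitrarily small $\varepsilon$, which need not be computable.

\emph{Step 3: the case $\word=1$.}
Take $h_t$ from Lemma~\ref{lem:link} and a smooth path $c(t)$ from $c$ to $c'$, both stationary near $t=0$ and $t=1$. There are smooth maps $\lambda_j:[0,1]\times\RE^5\to\RE^6$ such that
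\begin{enumerate}[a)]
\item $\theta_j:=\lambda_j-\ell_j-c_j(t)$ vanishes for $t\in\{0,1\}$ and for large $v$;
\item $\lambda_j(t,h_t(v))=\ell_j(v)+c_j$ for $v$ near $Q_j$;
\item $\lambda_j(t,v)\geq0$ only if $v\in h_t(Q_j)$.
\end{enumerate}
Indeed, a) and b) are compatible. On $\{(t,v)\mid v\notin h_t(Q_j)\}$ they prescribe, near a closed subset, a smooth map into $\RE^6\setminus\RE^6_+$. This target is diffeomorphic to $\RE^6$, so the map extends.

In the rescaled coordinates of $W(\varepsilon,c(t))$, add $\chi(y)\theta_j(t,v)$ to the map of each simplex sheet, where $\chi$ is a compactly supported cutoff with values in $[0,1]$. As in Step 2, the overlap lies in a ball whose radius is independent of $\chi$, of $t$ and of small $\varepsilon$. Choose $\chi=1$ near that ball, with gradient so small that the derivative of $(\nu_j)_{j\in[s]}$ with respect to each $y_p$ keeps rank $K$. The modified system is then transversal outside the overlap.

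Consider a point of the overlap at $\varepsilon=0$. A simplex sheet present there has $\lambda_j(t,v)\geq0$. By c) and b), the sheets present there are locally the images, under $h_t\times\mathrm{id}$, of sheets of the model for $c$. So they are transversal. By Lemma~\ref{lem:isotopy}\,i), the modified system is transversal for all $t$ once $\varepsilon$ is small.

For small $\varepsilon$ the modification is supported inside $U$. We obtain a transversal family on the whole sphere, which by a) joins the faces of $W(\varepsilon,c)$ to those of $W(\varepsilon,c')$. Lemma~\ref{lem:isotopy}\,ii) gives a homeomorphism matching faces with the same sign vector. Its radial extension proves i).

\emph{Step 4: recognizing the slice $y=0$.}
For $q\in\RE^n$, let $a(q)$ be the number of atoms whose closure contains $q$. Let $b(q)$ be the number of atoms whose interior has $q$ in its closure. An LCP-equivalence preserves both numbers, and hence also the set
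\[
 Y=\{q\mid a(q)=(3^d-d)^4,\ b(q)=2^{4d}\}.
\]
We determine $Y\cap U$ for either of the two configurations.

First consider one negative $N$-matrix. Let $k$ be the number of zeros of its degenerate solution at the given point, with $k=0$ if there is none. Off the boundary of the positive orthant, $a=3^k$ and $b=2^k$. On that boundary,
\[
 a=3^k-k,\qquad b=2^k .
\]
To see this, list the nearby patterns. One is empty. The others come from the $3^k-1$ sign vectors $\sigma\neq(+,\dots,+)$ on the zero set, and consist of the orthants adjacent to $\sigma$ together with the positive orthant. Two of them coincide only when both sign vectors are $+$ except in one position, where one has $0$ and the other $-$. There are $k$ such coincidences.

Different sheets involve disjoint sets of orthants. By transversality, $a$ and $b$ on $U$ are thus the products of these numbers over the sheets. At a point of $Y\cap U$ we get $\sum_{j\in\cJ}k_j=4d$. The simplex sheets contribute at most $K<d$, so each pin has $1\leq k_j\leq d$. Since $3\nmid d$, the number $a$ is prime to $3$, so each pin contributes a factor $3^{k_j}-k_j$. As $k/3^k$ is strictly decreasing for $k\geq1$,
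\[
 a/3^{4d}\leq(1-d/3^d)^4,
\]
with equality only if all four pins have $k_j=d$. Therefore
\[
 Y\cap U=\{y=0\}\setminus\cS,
\]
where $\cS$ is the compact subset of the slice on which some simplex sheet has a degenerate solution. Also $0\notin Y$, since $b(0)\geq b(q)>2^{4d}$ for $q\in\cS$. So $Y$ is homotopy equivalent to its intersection with the unit sphere, which we use from now on.

\emph{Step 5: the case $\word\neq1$.}
We first show that the homeomorphism type of $\hat Y=Y\cup\cS$ is the same for $c$ and $c'$. Choose concentric caps $U'\Subset U''\Subset U$. By Lemma~\ref{lem:isotopy}, the path $\varepsilon\mapsto W(\varepsilon,c)$, including $\varepsilon=0$, has a field tangent to all faces outside $U'$ and to the faces of the pins in $U$. For small $\varepsilon$ its flow is close to the identity. It thus preserves patterns on a neighborhood of the complement of $U''$, and it preserves the slice on $U''$. It identifies $\hat Y$ with
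\[
 (Y_W\setminus U'')\cup(\{y=0\}\cap U''),
\]
where $Y_W$ and the slice are those of the unperturbed $W$. This set does not depend on $c$.

The slice in $U$ is an open $5$-ball in $\hat Y$ containing $\cS$. Van Kampen's theorem along a $4$-sphere gives
\[
 \Pi(Y)\cong\Pi(\hat Y)*\Pi(\RE^5\setminus\cS).
\]
The simplex sheets restricted to the slice form a transversal system for all small $\varepsilon\geq0$. By Lemma~\ref{lem:isotopy}\,ii) we may compute the last factor in the exact model. For $c$, the set $\cS$ then lies in $\cA\cup\cB$ and contains its boundary. For $c'$, the part in $\cB$ is translated by $\tau$. The two groups $\Pi(Y)$ are consequently
\[
 \Gamma_0*\pi_1\big(\RE^5\setminus(\cA\cup\cB)\big)
 \qquad\text{and}\qquad
 \Gamma_0*\pi_1\big(\RE^5\setminus(\cA\cup(\cB+\tau))\big),
\]
with the same $\Gamma_0$. All these groups are finitely generated, as the sets are semialgebraic. By the theorems of Grushko and Kurosh~\cite{ls}, a finitely generated group is a free product of finitely many indecomposable factors, unique up to isomorphism and order. So $\Gamma_0$ can be cancelled. By Lemma~\ref{lem:link}\,ii) the two sets $Y$ are not homeomorphic, which proves ii).
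\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Sufficiency is clear. Suppose that $f=f_M$ is at most two-to-one and that $M$ is not a $P$-matrix. Finite fibers force $M$ to be non-degenerate. Let $X_+$ and $X_-$ be the unions of the closed orthants on which $f$ has positive and negative determinant. Both are non-empty. Near a facet between orthants of opposite signs, some regular value has two preimages of opposite index. Hence $f$ has degree zero, and a regular value in its image has one preimage of each index. In particular $f(X_+)=f(X_-)$.

We show that $f$ is injective on $X_+$. Suppose that $x\neq x'$ in $X_+$ have the same image. Their local degrees sum to zero. If the degree at $x$, say, is positive, some regular value has positive preimages near both points, which is impossible. So both degrees vanish. For each $i\in Z(x)$, add the same small number to $x_i$ and $x'_i$, with the sign of $x'_i$, or with either sign if $x'_i=0$. The images remain equal, and $x$ moves into an open orthant. Hence some regular value has preimages near both $x$ and $x'$. As both local degrees vanish, it has at least four, a contradiction. The same argument applies to $X_-$.

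Thus $(f|_{X_\pm})^{-1}\circ f$ is a positively homogeneous retraction onto $X_\pm$ that vanishes only at $0$. The links of $X_+$ and $X_-$ are proper retracts of the sphere, so they are contractible.

Regard orthants as vertices of the $n$-cube. For a set $\cP$ of orthants, let $L(\cP)$ be the link of their union, a subcomplex of the boundary of the cross-polytope. Let $\chi(\cP)$ be the sum of $(-1)^{\dim\Phi}$ over the faces $\Phi$ of the cube whose vertices all lie in $\cP$. Call $\cP$ \emph{lopsided} if $\chi(\cP\cap\Phi)=1$ for every face $\Phi$ that meets $\cP$.

The set $\cP$ of positive orthants is lopsided. Indeed, the sum over all faces of the cube is $1$. The faces not contained in $\cP$ are dual to the simplices of the link of $X_-$, including the empty one, and they contribute $0$ because that link is contractible. So $\chi(\cP)=1$. For a proper face $\Phi$ containing both signs, apply this to the corresponding normal matrix. It is at most two-to-one by~\eqref{eq:local}, and its signs are those on $\Phi$ up to a common factor.

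Next, for every non-empty proper lopsided set $\cP$, the complex $L(\cP)$ is a PL $(n-1)$-ball. This is clear for $n=1$. In general, let $\cP_1,\cP_2$ be the two layers of $\cP$ with respect to the last coordinate, viewed in the $(n-1)$-cube, and let $\cP_0=\cP_1\cap\cP_2$. For each face $\Phi$ of that cube,
\[
 \chi(\cP\cap(\Phi\times[0,1]))=\chi(\cP_1\cap\Phi)+\chi(\cP_2\cap\Phi)-\chi(\cP_0\cap\Phi).
\]
So $\cP_0$ is lopsided and meets every face that meets both layers. The latter means that $L(\cP_1)\cap L(\cP_2)=L(\cP_0)$. Now $L(\cP)$ is the union of cones over the $L(\cP_i)$ of the non-empty layers, and by induction these cones are balls. If there are two, they meet in the $(n-2)$-ball $L(\cP_0)$, which lies in both boundaries. Their union is then a ball.

Consequently $f(X_+)$ is a cone over a PL ball in the sphere. By Newman's theorem the closed complement of this ball is also a ball~\cite[Ch.~3]{rs}, so a homeomorphism $\varphi$ of $\RE^n$ maps $f(X_+)$ onto $\{q_1\geq0\}$. Then $\varphi\circ f$ maps each of $X_\pm$ homeomorphically onto this half-space, and it maps their common frontier onto $\{q_1=0\}$. Let $\psi$ equal $\varphi\circ f$ on $X_+$ and its reflection in $\{q_1=0\}$ on $X_-$. This is a homeomorphism, and $\varphi\circ f\circ\psi^{-1}$ is the fold.
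\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bistable}]
\emph{Step 1: zigzags.}
If $r,r'$ are both positive or both zero, let $S_{r,r'}$ be the homeomorphism of $\RE$ that fixes $(-\infty,0]$, maps $[0,r]$ linearly onto $[0,r']$, and is a translation on $[r,\infty)$. It is jointly continuous in $r$, $r'$ and its argument, since it moves points by at most $|r-r'|$.

Let $\Lambda$ be a Euclidean space. Call a continuous function $g:\RE\times\Lambda\to\RE$ a \emph{zigzag} if there are continuous $y_-\leq y_+$ on $\Lambda$ such that $g(\cdot,\lambda)$ is onto, strictly decreasing on $[y_-(\lambda),y_+(\lambda)]$, and strictly increasing on each side. Put $\Omega=\{y_-<y_+\}$ and $r=g(y_-,\lambda)-g(y_+,\lambda)$.

The topological type of $(y,\lambda)\mapsto(g,\lambda)$ depends only on the pair $(\Lambda,\Omega)$. Indeed, let $g'$ be another zigzag, and let a homeomorphism $\lambda\mapsto\lambda'$ take $\Omega$ onto $\Omega'$. The homeomorphism
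\[
 (p,\lambda)\mapsto\big(g'(y'_+,\lambda')+S_{r,r'}(p-g(y_+,\lambda)),\ \lambda'\big)
\]
matches the turning values, so it lifts to a homeomorphism of the domains, one monotone branch at a time.

\emph{Step 2: the map $f_{M_\Sigma}$.}
Since $C_{m+1}-C_{m+2}=2$, the vector $C$ is transverse to $\Lambda=\{(\theta,-\zeta,-\zeta)\mid\theta\in\RE^m,\ \zeta\in\RE\}$. Introduce PL coordinates by $f_D(x)=\lambda+Cy$ with $\lambda\in\Lambda$. Then $x$ is given by~\eqref{eq:network} with $q=\lambda$ and $\xi=y$, and
\[
 f_{M_\Sigma}(x)=\lambda+\tfrac13Cg,\qquad g=3y+z_{m+1}-z_{m+2}.
\]
For $j\leq m$, the coordinate $x_j$ decreases strictly with $y$ and vanishes at some $y=t_j(\theta)$. By triangularity, $\theta\mapsto t$ is a PL homeomorphism of $\RE^m$. Put
\[
 \tau_1=\min_{i\prec j}\max(t_i,t_j),\qquad \tau_2=\max_jt_j,\qquad u=\tau_2\mathbf1-t\in\bdr\RE^m_+ .
\]
Then $(u,\tau_2)$ are coordinates for $\theta$. The gap $\gamma(u)=\tau_2-\tau_1=\max_{i\prec j}\min(u_i,u_j)$ vanishes exactly on $\cone\Sigma$.

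The slope of $\eta$ in $y$ is $\eta'=a\kappa(\alpha)-b$, where $\alpha=\{j\mid t_j<y\}$. So $\eta'<-2$ before $\tau_1$, $|\eta'|<2$ between $\tau_1$ and $\tau_2$, and $\eta'>2$ after $\tau_2$. The slope of $g$ is $2+\eta'$ where $|\eta-\zeta|<y$, it is $2-\eta'$ where $|\eta-\zeta|<-y$, and it is $1$ or $3$ elsewhere.

Let $\tau$ be the point of $[\tau_1,\tau_2]$ nearest to $0$. Then $g$ decreases exactly where $y$ is between $0$ and $\tau$ and $|\eta-\zeta|<|y|$. On the closed interval between $0$ and $\tau$, the functions $\eta\pm y$ are monotone in the same direction, with slopes of modulus greater than $1$. Let $y_\pm$ be the point of that interval minimizing $|\eta\pm y-\zeta|$. The functions $y_\pm$ are Lipschitz, and $g$ is a zigzag with
\[
 \Omega=\{(\theta,\zeta)\mid 0<\eta(0,\theta)-\zeta<\beta(\theta)\},\qquad
 \beta=\eta(0,\theta)-\eta(\tau,\theta)+|\tau| .
\]
Here $\beta\geq0$, and $\beta=0$ exactly when $\tau=0$, that is, when $0\leq\tau_2\leq\gamma(u)$. In particular there are always one, two or three equilibria.

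\emph{Step 3: parts i) and ii).}
The set $\Omega$ has two components, lying over $\{\tau_2>\gamma(u)\}$ and $\{\tau_2<0\}$. Their closures meet where $\tau_2=\gamma(u)=0$ and $\zeta=\eta(0,\theta)$, which is a copy of $\cone\Sigma$. The region with three equilibria consists of an open interval over each point of $\Omega$, and these intervals shrink to points over $\bdr\Omega$. This proves i).

Given the homeomorphism $h$ in ii), the map
\[
 (u,\tau_2)\mapsto\big(h(u),S_{\gamma(u),\gamma'(h(u))}(\tau_2)\big)
\]
matches the zero sets of $\beta$ and $\beta'$. Applying $S_{\beta,\beta'}$ to the coordinate $\eta(0,\theta)-\zeta$ extends it to a homeomorphism of $\Lambda$ taking $\Omega$ onto $\Omega'$. Step 1 gives ii).

\emph{Step 4: part iii).}
For $\tilde M$ near $M_\Sigma$, write $f_{\tilde M}=\tilde\lambda+\frac13C\tilde g$. The map $\tilde\lambda(y,\lambda)-\lambda$ has Lipschitz constant $O(\|\tilde M-M_\Sigma\|)$. On a computable neighborhood, the principal minors therefore keep their signs, and the maps
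\[
 \Psi(y,\lambda)=(y,\tilde\lambda(y,\lambda)),\qquad k_\pm(\lambda)=\tilde\lambda(y_\pm(\lambda),\lambda)
\]
differ from the identity by contractions. So they are homeomorphisms, and $\Psi$ takes the graphs of $y_\pm$, with their sides, to the graphs of $y_\pm\circ k_\pm^{-1}$. Because the signs of the Jacobians are unchanged, the PL function $\tilde g\circ\Psi^{-1}$ decreases in $y$ between these graphs and increases elsewhere. It is a zigzag, and its two graphs meet exactly over $k_-(\Lambda\setminus\Omega)$. Step 1 gives iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bistable}]
By Novikov's theorem~\cite[\S10]{vkf} (see also~\cite{nw}), there is a computable sequence of triangulated closed, connected PL $6$-manifolds, each either a PL sphere or not simply connected, for which the two cases cannot be distinguished algorithmically. Let $\Sigma$ be the barycentric subdivision of one of them, and let $\Sigma'$ be the boundary of the $7$-dimensional cross-polytope. Subdividing an edge preserves flagness and adds one vertex, so we may assume that both have $m\geq14$ vertices.

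If $\Sigma$ is a PL sphere, then $\Sigma$ and $\Sigma'$ are PL spheres of codimension at least three in the boundary of the simplex on $[m]$. By Zeeman's unknotting theorem~\cite{zeeman}, a homeomorphism of that boundary maps one onto the other. Coning it and applying Theorem~\ref{thm:bistable}\,ii) shows that $M_\Sigma$ and $M_{\Sigma'}$ are topologically equivalent.

Conversely, a topological equivalence preserves the region with three solutions, so Theorem~\ref{thm:bistable}\,i) gives $\cone\Sigma\cong\RE^7$. Removing the apex shows that $\Sigma$ is simply connected. This proves the first statement. For the second, search the neighborhoods of Theorem~\ref{thm:bistable}\,iii) for rational transversal matrices. They exist and are LCP-stable by Lemma~\ref{lem:isotopy}\,iii).
\end{proof}

\end{document}
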